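\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\A{\mathcal{A}}
\def\S{\mathcal{S}}
\def\El{\mathcal{E}}
\def\E{{\bf E}}
\def\th{\theta}
\def\head#1{\medskip\par\noindent{\bf #1}.}

\begin{document}
\begin{center}
{\Large\bf The Price of Sequential Universal Modeling\\ under Convex Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The code that attains the worst case minimax redundancy needs to know the length of the sequence. We ask how much a single sequential probability assignment must lose against it, over all lengths and all sequences, when a memoryless source on $m$ letters is constrained to a convex set. We prove that the loss is at most $\log d+\log\log m+O(1)$, where $d$ is the dimension of the set and the implied constant is absolute. We also construct polytopes that force a loss of $\log m-\log\log m-O(1)$. The largest price of sequential modeling under a convex constraint is therefore $\log m+O(\log\log m)$. Without convexity the price can be infinite, even for binary sequences.
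\end{abstract}

\section{Introduction}

Minimax universal codes are designed for a known length. A compressor or predictor working on a stream must assign a probability to the next symbol without knowing when the stream ends. For unconstrained memoryless sources the usual choice is the Krichevsky--Trofimov (KT) estimator \cite{kt}. Shamir, Tjalkens and Willems \cite{stw} adapted it to a binary source whose parameter lies in an interval. Drmota, Shamir and Szpankowski \cite{dss} extended it to convex polytopes over larger alphabets, aiming at optimality up to a constant that depends on the alphabet and the polytope. Here we ask whether such a constant has to depend on the constraint at all, and how small it can be.

Let $\A=\{1,\ldots,m\}$, let $\Theta$ be the simplex of distributions on $\A$, and let $P_\th$ be the memoryless source with parameter $\th$. Logarithms are natural. For a nonempty compact set $\S\subseteq\Theta$ put
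\[
f_\S(x)=\max_{\th\in\S}P_\th(x),\qquad D_n(\S)=\sum_{x\in\A^n}f_\S(x).
\]
Shtarkov \cite{sh} showed that the worst case minimax redundancy is $R_n^*(\S)=\log D_n(\S)$, and that it is attained by the distribution $P_n^*=f_\S/D_n(\S)$ on $\A^n$. A {\it sequential probability assignment} is a nonnegative function $Q$ on words that equals $1$ on the empty word and satisfies $Q(x)=\sum_{i\in\A}Q(xi)$. The Shtarkov distributions are in general not consistent in this sense. We define the {\it price of sequential modeling} as
\[
\Delta(\S)=\inf_Q\,\sup_{n\ge1}\Big[\max_{x\in\A^n}\log\frac{f_\S(x)}{Q(x)}-R_n^*(\S)\Big],
\]
where $Q$ ranges over sequential assignments. Equivalently, $e^{\Delta(\S)}$ is the infimum of the numbers $\lambda$ for which some $Q$ satisfies $P_n^*\le\lambda Q$ on $\A^n$ for every $n$.

Earlier work mostly fixes the class and lets $n\to\infty$. For $\S=\Theta$ the KT estimator asymptotically exceeds $R_n^*$ by $\frac{m-1}2\log2$. Xie and Barron \cite{xb} removed this excess with priors that depend on $n$, and Takeuchi and Barron \cite{tb} extended the method to smooth families, including mixture families. Watanabe and Roos \cite{wr} proved that for $\Theta$ the excess cannot tend to zero when $n$ is unknown. Bartlett et al.\ \cite{bghhk} found the few one-parameter exponential families in which the length is irrelevant. These results do not bound the excess uniformly in $n$ and $\S$. Mixing the distributions $P_n^*$ with summable weights works for any class, but gives a bound that grows with $n$.

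We prove in Theorem~\ref{t1} that every convex class of dimension $d$ has price at most $\log d+\log\log m+O(1)$. Theorem~\ref{t2} shows that the leading term is attained by polytopes, and Theorem~\ref{t3} shows that convexity is needed. Corollary~\ref{c1} describes the assignment.

Our guide is Mourtada's result \cite{mo} that, for a Gaussian mean constrained to a convex body, the Shtarkov integral is the Wills functional of the body. It is then a polynomial in $\sqrt n$, and its dominant degree can change only $d$ times. We have no such formula on the simplex, where the Fisher metric blows up at the faces and the counts near them are not Gaussian. Most of our work goes into a substitute for it.

Section~2 states the results and Section~3 proves them. Two analytic lemmas are proved in the Appendix.

\section{Main Results}

Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line. Our main result needs no assumption on the shape of the convex set, its width, or its distance from the boundary of $\Theta$.

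\begin{theorem}\label{t1}
Let $m\ge2$, and let $\S\subseteq\Theta$ be a compact convex set of dimension $d\ge1$. There is a sequential probability assignment $Q$ such that
\begin{equation}\label{main}
\log\frac{f_\S(x)}{Q(x)}\le R_n^*(\S)+\log d+\log\log m+C
\end{equation}
for every $n\ge1$ and every $x\in\A^n$ with $f_\S(x)>0$.
\end{theorem}

The theorem covers the interval constraints and the monotone distributions of \cite{dss}, for any relation between $m$ and $n$. It also covers mixtures of $d+1$ known distributions on a large alphabet. The term $\log d$ cannot be reduced by a constant factor.

\begin{theorem}\label{t2}
Let $d\ge2$ and $m\ge2d+1$. There is a convex polytope $\S\subseteq\Theta$ of dimension at most $d$ with
\[
\Delta(\S)\ge\log d-\log\log d-C.
\]
\end{theorem}

The constraint in Theorem~\ref{t2} is simple: the letters come in pairs, and the total probability of each pair is known. Together the two theorems give
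\[
\Big|\sup_{\S\ \text{convex}}\Delta(\S)-\log m\Big|\le\log\log m+C.
\]
We do not determine the second order term. For sets that are not convex there is no bound at all.

\begin{theorem}\label{t3}
Let $m=2$, and let $\S$ consist of the sources with $\th_1\in\{\frac12\}\cup\{\frac12+\frac1i:\ i=4,5,\ldots\}$. Then $\Delta(\S)=\infty$.
\end{theorem}

\begin{remark}
The estimator of \cite{dss} is the mixture over the Jeffreys prior restricted to $\S$. Its excess is not bounded when all sequences are allowed. Take $m=2$ and $\th_1\in[\alpha,\beta]$ with $0<\alpha<\beta<1$. The mixture gives the word $1^n$ probability of order $\beta^n/n$, while $f_\S(1^n)=\beta^n$. Its redundancy on this word thus grows like $\log n$, whereas $R_n^*\sim\frac12\log n$. So the worst case optimality announced in \cite{dss} requires a restriction on the sequences or a change of the estimator.
\end{remark}

\head{Sequential Probability Assignment}
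From now on write $f=f_\S$ and $D_n=D_n(\S)$. For a word $x$ shorter than $N$, let $P_N^*(x)$ be the probability of the prefix $x$. Put $n_0=1$, and let $n_{l+1}$ be the largest $N\le2n_l$ with $D_N\le eD_{n_l+1}$. Note that $n_{l+1}>n_l$. For $x\in\A^{n_l}$ define
\[
\nu_l(x)=\big(P^*_{n_l}(x)-P^*_{n_{l+1}}(x)\big)^+,\qquad \tau_l=\sum_{x\in\A^{n_l}}\nu_l(x).
\]
We regard $\nu_l$ as a measure on infinite sequences by appending the letter $1$ forever. The proof of Theorem~\ref{t1} yields the following.

\begin{corollary}\label{c1}
For $\S$ as in Theorem~\ref{t1} we have
\begin{equation}\label{tv}
\sum_{l\ge0}\tau_l\le Cd\log m.
\end{equation}
The limit $P^*_\infty(x)=\lim_lP^*_{n_l}(x)$ exists for every word $x$, and (\ref{main}) holds for
\[
Q(x)=\frac{P^*_\infty(x)+\sum_l\nu_l(x)}{1+\sum_l\tau_l}.
\]
\end{corollary}

The next symbol is predicted by $Q(xi)/Q(x)$. We make no claim about the cost of computing this ratio.

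\section{Analysis and Proofs}

\subsection{Proof of Theorem~\ref{t1}}

It is enough to prove (\ref{tv}). Indeed, $\tau_l$ is the total variation distance between $P^*_{n_l}$ and the marginal of $P^*_{n_{l+1}}$, so (\ref{tv}) implies that $P_\infty^*$ exists. For a word $x$ of length at most $n_l$, telescoping gives
\[
P^*_{n_l}(x)\le P^*_\infty(x)+\sum_{i\ge l}\nu_i(x).
\]
We also have $f(x)\le\sum_{z\in\A^s}f(xz)$ for every $s$. Hence $P_n^*(x)\le eP^*_{n_l}(x)$ for $x\in\A^n$ and $n_{l-1}<n\le n_l$. Therefore $P_n^*\le e(1+\sum_l\tau_l)Q$ for all $n$, which is (\ref{main}).

To prove (\ref{tv}) we cut $\S$ into pieces and classify the directions of each piece as thick, critical or thin at resolution $n^{-1/2}$. Our estimates lose a power of $m$ for each critical direction, but only a constant for all the other directions together. This lets us show that typical pieces have nearly the same number of thick directions, which in turn makes consecutive Shtarkov distributions nearly consistent.

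Adding letters of probability zero does not change $\tau_l$. We may therefore assume that $m$ exceeds a large absolute constant.

\head{Pearson's Statistic}
For a type (count vector) $k$ of length $n$, let $p_\th(k)=\binom nk\prod_i\th_i^{k_i}$ and
\[
\chi^2(k,\th)=\sum_i\frac{(k_i-n\th_i)^2}{n\th_i}=\sum_i\frac{k_i^2}{n\th_i}-n,
\]
with $0/0=0$. This statistic is convex in $\th$, and its mean under $p_\th$ is at most $m-1$. The same bound holds under any Shtarkov distribution.

\begin{lemma}\label{l1}
Let $K\subseteq\Theta$ be compact and nonempty, and let $\hat\th(k)$ maximize $p_\th(k)$ over $K$. Then
\[
D_{n-1}(K)\le D_n(K)\le\frac{n+m-1}nD_{n-1}(K),
\]
and $\chi^2(k,\hat\th(k))$ has mean at most $m-1$ under the distribution $p_{\hat\th(k)}(k)/D_n(K)$.
\end{lemma}

\begin{proof}
The first inequality follows from $f_K(x)\le\sum_if_K(xi)$. If $p_\th(k)>0$ and $e_i$ is the $i$th unit vector, then
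\[
p_\th(k)\Big(1+\frac{\chi^2(k,\th)}n\Big)=\sum_{i:\,k_i>0}\frac{k_i}n\,p_\th(k-e_i).
\]
Put $\th=\hat\th(k)$ and sum over $k$. A type $k'$ of length $n-1$ appears on the right with total coefficient at most $\sum_i(k_i'+1)/n$. So the sum is at most $\frac{n+m-1}nD_{n-1}(K)\le\frac{n+m-1}nD_n(K)$. Both remaining claims follow.
\end{proof}

\head{Pieces}
We use the standard device of a randomly shifted grid. Put
\[
F=m^{10},\qquad \epsilon=m^{-3},\qquad T_0=m^{200}.
\]
Let $\zeta$ be uniform on $\{1,\ldots,m^2\}$, and let $\gamma_s=\exp(s/m+\zeta\epsilon)$ for $s\in\mathbb Z$. Given $n$, let $s_0$ be the least $s$ with $\gamma_s\ge F/n$. The {\it low} interval of level $n$ is $[0,e^{-\epsilon}\gamma_{s_0}]$. The {\it high} intervals are $[\gamma_s,e^{-\epsilon}\gamma_{s+1}]$ for $s\ge s_0$. A {\it box} is a product of $m$ such intervals.

Call $\th$ {\it deep} if $|\log\th_i-\log\gamma_s|>2\epsilon$ for all $i$ and $s$. A fixed point is deep with probability at least $1-5/m\ge1/2$, and a deep point lies in a box of every level. A {\it piece} of level $n$ is an intersection of $\S$ with a box that contains a deep point of $\S$. For $N<n$, each piece of level $n$ lies in exactly one piece of level $N$.

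If $\th$ and $\th'$ lie in different boxes of level $n$, then $|\sqrt{n\th_i}-\sqrt{n\th_i'}|\ge m^2/3$ for some $i$. For a type of length $N$ we have $\chi^2(k,\th)\ge\sum_i(\sqrt{k_i}-\sqrt{N\th_i})^2$. So no type of length $N\ge n$ has $\chi^2\le2m$ for both points. By Lemma~\ref{l1}, the types with $\chi^2(k,\hat\th(k))\le2m$ carry at least half of $D_N(K)$. Summing over the pieces $K$ of level $n$, we get the first of the inequalities
\begin{equation}\label{pieces}
\sum_KD_N(K)\le2D_N\quad(N\ge n),\qquad \E_\zeta\sum_KD_n(K)\ge\frac{D_n}2.
\end{equation}
The second holds because the maximizer over $\S$ for each word is deep with probability at least $1/2$.

Fix a piece $K$ of level $n$. Let $q_i$ be the right endpoint of the $i$th interval of its box, and call the coordinate $i$ high or low according to this interval. For low $i$ we have $F/2\le nq_i\le2F$. We use the linear coordinates
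\[
\xi_i=\th_i\sqrt{\frac n{2\pi q_i}}\quad(i\text{ high}),\qquad \xi_i=n\th_i\quad(i\text{ low}).
\]
A {\it frame} is obtained from these by an orthogonal transformation of the high coordinates. In a given frame, let $K_I$ be the projection of $K$ on a set $I$ of coordinates, and put
\[
v_I(K)=\int_{K_I}d\xi_I,\qquad \tilde v_I(K)=\int_{K_I}\ \prod_{i\in I\text{ low}}\xi_i^{-1/2}\,d\xi_I,
\]
with $v_\emptyset=\tilde v_\emptyset=1$. (The sums $\sum_{|I|=j}v_I$ are Leinster's $\ell_1$-intrinsic volumes \cite{le}.)

By John's theorem \cite{jo}, there are a point $o$ and a centered, possibly degenerate, ellipsoid $\El$ with $o+\El\subseteq K\subseteq o+m\El$. Let $\sigma_1\ge\cdots\ge\sigma_m\ge0$ be its semi-axes in the coordinates $\xi$. For $T\ge T_0$, the {\it $T$-profile} of $K$ is the pair
\[
a=\#\{j:\sigma_j>T\},\qquad b=\#\{j:\sigma_j>1/T\}.
\]
Thus $0\le a\le b\le d$. There are $a$ thick directions and $g=b-a$ critical ones. The next two lemmas are proved in the Appendix.

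\begin{lemma}\label{l2}
Let $K$ be a piece of level $n$, with any frame.

{\rm(a)} We have $D_n(K)\le C\sum_Iv_I(K)$.

{\rm(b)} Let $N\ge n$, and let $Z\subseteq K$ be compact, convex and nonempty. Suppose that $I$ contains exactly $\ell$ low coordinates, and that each of them satisfies $N\th_i\ge m^4$ on $Z$. Then
\[
D_N(Z)\ge c\,m^{-6\ell}(N/n)^{|I|/2}v_I(Z).
\]
\end{lemma}

\begin{lemma}\label{l3}
Let $K$ be a piece of level $n$ with $T$-profile $(a,b)$, and let $n\le N\le2n$. Then
\[
\sum_{x\in\A^n}\Big(f_K(x)-(n/N)^{a/2}\sum_{z\in\A^{N-n}}f_K(xz)\Big)^+\le CT^{-1/10}D_n(K).
\]
\end{lemma}

We need three facts about projections. They hold in any frame, with $j=|I|$.
\begin{enumerate}
\item[(P1)] If $K_{I\cup\{i\}}$ has a chord of length $\rho$ in direction $i\notin I$, then $v_{I\cup\{i\}}\ge\rho v_I/m$. If all such chords have length at most $\rho$, then $v_{I\cup\{i\}}\le\rho v_I$.
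\item[(P2)] If $j<m$, there is $i\notin I$ such that $v_{I\cup\{i\}}\ge m^{-2}\sigma_{j+1}v_I$ and $\xi_i$ varies by at least $\sigma_{j+1}/m$ on $K$.
\item[(P3)] If $j\ge1$, there is $i\in I$ such that $v_I\le m^2\sigma_jv_{I\setminus\{i\}}$.
\end{enumerate}
For (P1), the chord length is a nonnegative concave function on $K_I$, so its mean is at least $1/(j+1)$ times its maximum. For (P2), the subspace $\{\xi_I=0\}$ contains a nonzero vector in the span of the $j+1$ longest axes of $\El$. So $K$ contains a segment of length $2\sigma_{j+1}$ on which $\xi_I$ is constant, and we apply (P1) to the coordinate that varies most on it. For (P3), take a unit vector supported on $I$ and orthogonal to the $j-1$ longest axes. The width of $K$ in its direction is at most $2m\sigma_j$. If its largest entry in absolute value is the $i$th, the chords of $K_I$ in direction $i$ have length at most $2m^{3/2}\sigma_j$.

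\begin{lemma}\label{l4}
A piece with $T$-profile $(a,b)$ has a frame and a set $I_0$ of $a$ high coordinates such that, for every $I$,
\[
\max(v_I,\tilde v_I)\le T^{3g}\,m^{-8|I\triangle I_0|}\,v_{I_0}.
\]
\end{lemma}

\begin{proof}
Project $\El$ on the high coordinates. Use the principal axes of the image, with semi-axes $\sigma_1'\ge\sigma_2'\ge\cdots$, as the frame. The projection of $\El$ on the low coordinates has radius at most $F\sqrt m$. By the min-max formula for singular values, $\sigma_j-F\sqrt m\le\sigma_j'\le\sigma_j$. In particular $\sigma'_j\ge T/2$ for $j\le a$. Let $I_0$ consist of the first $a$ axes.

Suppose that $I$ omits $p$ elements of $I_0$ and contains $h$ other high coordinates and $\ell$ low ones. Put $s=p+h+\ell=|I\triangle I_0|$ and $\varrho=m^2/T$. By (P1), $v_{I\cap I_0}\le(m/T)^pv_{I_0}$. The $j$th high coordinate varies by at most $m^2\sigma_j$ on $K$. A product of $h$ of the numbers $\sigma_j$ with distinct $j>a$ is at most $T^{2g-h}$. Hence
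\begin{equation}\label{alpha}
v_I\le T^{2g}(2F)^\ell\varrho^{\,p+h}v_{I_0}.
\end{equation}
If $|I|>b$, we remove $|I|-b$ coordinates by (P3) and apply (\ref{alpha}) to the remaining set. This gives
\[
v_I\le T^{2g}(2F)^\ell\varrho^{\,|I|-b}v_{I_0},
\]
which for $|I|\le b$ follows from (\ref{alpha}) directly. Now $|I|-b=h+\ell-p-g$. The geometric mean of the two bounds, with weights $2/3$ and $1/3$, yields
\[
v_I\le T^{3g}(2F)^\ell\varrho^{\,s/3}v_{I_0}.
\]

Let $H$ be the set of high coordinates in $I$. Then $v_H\le T^{2g}v_{I_0}$ by (\ref{alpha}). Since $\int_0^{2F}\xi^{-3/4}d\xi\le2F$, H\"older's inequality gives
\[
\tilde v_I\le v_I^{1/3}\big((2F)^\ell v_H\big)^{2/3}\le T^{3g}(2F)^\ell\varrho^{\,s/9}v_{I_0}.
\]
It remains to note that $2F\varrho^{1/9}\le m^{-8}$.
\end{proof}

\head{Comparing Two Lengths}
Let $g_0(K)$ be the number of critical directions of $K$ for $T=T_0$. With sums over pieces of level $n$, define
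\[
M_n=\E_\zeta\sum_KT_0^{3g_0(K)}D_n(K),\qquad
X_n^T(a,b)=\E_\zeta\sum_{K\text{ of $T$-profile }(a,b)}D_n(K).
\]
By (\ref{pieces}), $M_n\ge D_n/2$. The next lemma is the central step. Its constant does not depend on how far apart the two lengths are.

\begin{lemma}\label{l5}
Let $T\ge T_0$, $g=b-a$ and $j\in\{(a+b)/2,\,b\}$. For all $n,N\ge1$,
\[
X_n^T(a,b)\le CT^{6g}(n/N)^{j/2}M_N.
\]
\end{lemma}

\begin{proof}
{\it Case $N\ge n$.} Let $K$ be a piece of level $n$ with $T$-profile $(a,b)$, in the frame of Lemma~\ref{l4}. By Lemma~\ref{l2}(a), $D_n(K)\le CT^{3g}v_{I_0}$. We claim that
\begin{equation}\label{fw}
D_N(K)\ge cT^{-2g}(N/n)^{b/2}v_{I_0}.
\end{equation}
For $N\le T^2n$ this follows from Lemma~\ref{l2}(b) with $I=I_0$.

For $N>T^2n$, apply (P2) $g$ times. We obtain $I\supseteq I_0$ with $|I|=b$ and $v_I\ge(m^2T)^{-g}v_{I_0}$. A low coordinate $i\in I$ varies on $K$ by at least $1/(mT)$. It also varies by at most $2m\xi_i(o)$, because $\xi_i\ge0$ on $o+\El$. Hence on $Z=(1-\frac1m)K+\frac1mo$ we have $N\th_i\ge T/(2m^3)\ge m^4$. As $v_I(Z)\ge v_I(K)/4$, Lemma~\ref{l2}(b) gives (\ref{fw}).

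Summing over $K$ and using (\ref{pieces}) and $j\le b$ completes this case.

\medskip\noindent
{\it Case $N<n$.} Fix a piece $K'$ of level $N$. Take its frame $\xi'$ and its set $I_0$ from Lemma~\ref{l4}, applied with $T_0$, and put $w_I=m^{|I\triangle I_0|}$. Then $\sum_Iw_I^{-1}\le e$. By Lemmas~\ref{l4} and~\ref{l2}(b),
\begin{equation}\label{anc}
\sum_Iw_I^7\,\tilde v_I(K')\le CT_0^{3g_0(K')}D_N(K').
\end{equation}

Let $K\subseteq K'$ be a piece of level $n$ with $T$-profile $(a,b)$. The symbols $q_i$, $\sigma_r$ and $\xi$ will refer to $K$. A coordinate that is high for $K'$ is high for $K$, with the same interval. We rotate these coordinates as in the frame of $K'$ and leave the others alone. This defines a frame of $K$.

Put $A_r=\max_{|I|=r}w_Iv_I(K)$. By (P2) and (P3),
\begin{equation}\label{ratio}
m^{-3}\sigma_{r+1}A_r\le A_{r+1}\le m^3\sigma_{r+1}A_r.
\end{equation}
Thus $A_a>0$ and $\max_rA_r\le T^{2g}A_a$. Choose a set $I$ attaining $A_a$. Lemma~\ref{l2}(a) gives
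\begin{equation}\label{desc}
D_n(K)\le CT^{2g}w_Iv_I(K).
\end{equation}

We next enlarge $I$ until its coordinates identify the piece. Start with $B=\emptyset$. Suppose that two points of $K$ agree in the coordinates $I\cup B$, but their values of $\th_i$ differ by more than $m^{-5}q_i$ for some $i$ that is low for $K'$. Then add $i$ to $B$, and repeat as long as possible. Let $\hat v(K)$ be the volume of $K_{I\cup B}$ when each coordinate $i\in B$ is measured by $\th_i/q_i$ instead of $\xi_i$. By (P1), and since $nq_i\ge F/2$,
\begin{equation}\label{hat}
m^{-6|B|}v_I(K)\le\hat v(K)\le v_{I\cup B}(K).
\end{equation}
As $w_{I\cup B}\ge w_I$, we get from (\ref{ratio})
\[
m^{-6|B|}A_a\le A_{a+|B|}\le m^{3|B|}T^{2g-|B|}A_a.
\]
Since $m^9\le T^{1/3}$, this forces $|B|\le3g$.

Let $\th^*$ be a deep point of $K$, and put $Z=(1-\frac1m)K+\frac1m\th^*$. On $Z$, each $\th_i$ is farther than $m^{-5}q_i$ from the nonzero endpoints of its interval. We claim that a point of $K'$ that agrees with a point of $Z$ in the coordinates $I\cup B$ belongs to $K$. Otherwise the segment joining the two points, which lies in $\S$, leaves the box of $K$. It does so through a nonzero endpoint of a coordinate that is low for $K'$. The exit point lies in $K$, so $B$ could have been enlarged. This proves the claim. Consequently, for distinct pieces $K\subseteq K'$ with the same pair $(I,B)$, the projections $Z_{I\cup B}$ are disjoint when written in the coordinates of $K'$.

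These projections lie in $K_I'\times\{0\le\th_i\le2F/N,\ i\in B\}$. On this set consider the measure
\[
\prod_{i\in I\text{ low for }K'}(\xi_i')^{-1/2}\,d\xi_I'\ \prod_{i\in B}\frac{2\,d\th_i}{\th_i+1/n}.
\]
Its total mass is at most $\tilde v_I(K')(m\Lambda)^{|B|}$, where $\Lambda=1+\log(n/N)$. We compare it with the measure defining $\hat v$. For $i\in B$ we have $1/q_i\le2/(\th_i+1/n)$ on $K$. For $i\in I$ high for $K'$ we have $d\xi_i=\sqrt{n/N}\,d\xi_i'$. For $i\in I$ low for $K'$ we have, on $K$,
\[
d\xi_i\le m^6\sqrt{n/\th_i}\,d\th_i=m^6\sqrt{n/N}\,(\xi_i')^{-1/2}d\xi_i',
\]
and there are at most $|I\triangle I_0|$ such $i$. Also $\hat v(Z)\ge\hat v(K)/4$. By (\ref{hat}) and disjointness, the pieces with a given pair $(I,B)$ therefore satisfy
\[
\sum_Kv_I(K)\le4(m^7\Lambda)^{|B|}(n/N)^{a/2}w_I^6\,\tilde v_I(K').
\]

We insert this in (\ref{desc}) and sum over $I$ by (\ref{anc}). The sum of $(m^7\Lambda)^{|B|}$ over the sets with $|B|\le3g$ is at most $2(m^8\Lambda)^{3g}\le2T^g(n/N)^{g/4}$. So the pieces $K\subseteq K'$ with $T$-profile $(a,b)$ satisfy
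\[
\sum_KD_n(K)\le CT^{3g}(n/N)^{(a+b)/4}\,T_0^{3g_0(K')}D_N(K').
\]
It remains to sum over $K'$, average over $\zeta$, and use $j\ge(a+b)/2$.
\end{proof}

\head{Effective Dimension}
For $j\in\{0,\frac12,1,\ldots,d\}$ and real $u$ define
\[
V_j=\inf_{N\ge1}M_NN^{-j/2},\qquad \phi(u)=\max_j\,(\log V_j+ju).
\]
All $V_j$ are positive. Indeed, $V_j\ge V_d$, and the only possible piece of level $1$ is $\S$, which has $b=d$ for large $T$. Lemma~\ref{l5} with $n=1$ then gives $V_d>0$.

The function $\phi$ is convex and piecewise linear, with at least one and at most $2d$ breakpoints. Its right derivative $j(u)$ increases from $0$ to $d$ through multiples of $1/2$. It plays the role of the dimension of $\S$ at length $n=e^{2u}$.

\begin{lemma}\label{l6}
Let $u=\frac12\log n$ and $T=e^t\ge T_0$. Put $j_\pm=j(u\pm60t)$ and $J=5j_--4j_+$. Then
\[
|\log D_n-\phi(u)|\le Cd\log m,\qquad \sum_{(a,b):\ a<J}X_n^T(a,b)\le D_n/T.
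\]
\end{lemma}

\begin{proof}
Put $G=j_+-j_-$ and $W=e^{\phi(u)}$, so that $W\le M_n$. Convexity gives $\phi(u+60t)\le\phi(u)+60tj_+$ and $\phi(u-60t)\le\phi(u)-60tj_-$. Hence
\[
V_jn^{j/2}\le T^{-60\max\{0,\ j-j_+,\ j_--j\}}\,W.
\]
For a profile $(a,b)$ let $r=\max\{0,\ b-j_+,\ j_--(a+b)/2\}$. Then $g\le2G+4r$. Lemma~\ref{l5} gives $X_n^T(a,b)\le CT^{6g-60r}W$, and so
\begin{equation}\label{xx}
X_n^T(a,b)\le CT^{12G-36r}W,\qquad T^{3g}X_n^T(a,b)\le CT^{18G-24r}W.
\end{equation}
There are at most $m^2$ profiles. Call a profile exceptional if $r>G$, that is, if $r\ge G+\frac12$. Every other profile has $g\le6G$ and $a\ge2(j_--G)-(j_++G)=J$.

First take $T=T_0$. By (\ref{xx}), the exceptional profiles contribute at most $Cm^2T_0^{-12}W\le W/2$ to $M_n$. By (\ref{pieces}), the others contribute at most $2T_0^{18G}D_n$. Therefore
\begin{equation}\label{ww}
W\le4T^{18G}D_n
\end{equation}
for $T=T_0$. Moreover, (\ref{pieces}) and (\ref{xx}) give $D_n\le Cm^2T_0^{12d}W$. This proves the first claim.

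Since $G$ is nondecreasing in $T$, (\ref{ww}) holds for every $T\ge T_0$. By (\ref{xx}), the sum of $X_n^T(a,b)$ over the exceptional profiles is then at most $Cm^2T^{-24G-18}W\le D_n/T$.
\end{proof}

\head{Summation}
Let $u_l=\frac12\log n_l$ and $t_*=\log T_0$. Let $\rho_l$ be the distance from $u_l$ to the nearest breakpoint of $\phi$. For the step from $n=n_l$ to $N=n_{l+1}$ we use $T=e^t$ with $t=\max(t_*,\rho_l/61)$. If $t>t_*$, then $j$ is constant on $[u_l-60t,u_l+60t]$. So in all cases the number $J$ of Lemma~\ref{l6} equals
\[
J_l=5j(u_l-60t_*)-4j(u_l+60t_*).
\]

For $x\in\A^n$ put
\[
h(x)=\Big(f(x)-(n/N)^{J_l/2}\sum_{z\in\A^{N-n}}f(xz)\Big)^+.
\]
This quantity does not depend on $\zeta$. With probability at least $1/2$, a fixed maximizer of $P_\th(x)$ over $\S$ lies in a piece $K$, and then $f(x)=f_K(x)$. We apply Lemma~\ref{l3} and (\ref{pieces}) to the pieces with $a\ge J_l$. For the other pieces we use $h\le f$ and Lemma~\ref{l6}. We obtain
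\[
\sum_xh(x)\le\eta_lD_n,\qquad \eta_l=Ce^{-t/10}\le\tfrac12.
\]
Let $\delta_l=\log(D_N/D_n)-J_l(u_{l+1}-u_l)$. By the definition of $h$,
\[
P_N^*(x)\ge e^{-\delta_l}\big(P_n^*(x)-h(x)/D_n\big).
\]
This implies $\tau_l\le\eta_l+\delta_l^+$. Summing it over $x$ also gives $\delta_l\ge\log(1-\eta_l)\ge-2\eta_l$. Hence
\begin{equation}\label{step}
\tau_l\le\delta_l+3\eta_l.
\end{equation}

The terms $\log(D_N/D_n)$ telescope. By Lemma~\ref{l6} and $u_{l+1}-u_l<1$, every partial sum of the $\delta_l$ is at most
\[
Cd\log m+\int_{\mathbb R}\big[j(u)-5j(u-61t_*)+4j(u+60t_*)\big]du=Cd\log m+545\,d\,t_*.
\]
Here the integrand is nonnegative, and we used $\int_{\mathbb R}[j(u+s)-j(u)]du=sd$.

To bound $\sum_l\eta_l$, note that each step has either $n_{l+1}=2n_l$ or $D_{n_{l+1}+1}>eD_{n_l+1}$. By Lemma~\ref{l6}, a unit interval thus contains at most $Cd\log m$ of the points $u_l$. Since $\phi$ has at most $2d$ breakpoints,
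\[
\sum_l\eta_l\le Cd^2\log m\sum_{s\ge0}e^{-\max(t_*,\,s/61)/10}\le C.
\]
With (\ref{step}) this proves (\ref{tv}), and hence Theorem~\ref{t1} and Corollary~\ref{c1}.

\subsection{Proof of Theorem~\ref{t2}}

Let $E_1',E_2',\ldots$ be disjoint events, where $E_l'$ is determined by the first $N_l$ symbols. If $P_n^*\le\lambda Q$ for all $n$, then $\sum_lP^*_{N_l}(E_l')\le\lambda$. Hence
\begin{equation}\label{stop}
e^{\Delta(\S)}\ge\sum_lP^*_{N_l}(E_l').
\end{equation}

We may assume that $d$ is large. Let $h=\lceil C_1\log d\rceil$ for a large absolute constant $C_1$, and let $L=\lfloor d/h\rfloor$. Form $L$ groups, each of $h$ pairs of letters. Let $\S$ consist of the distributions under which each pair of group $l$ has total probability $t^{-l}$, one further letter takes the remaining probability, and any other letters have probability zero. Here $t$ is an integer that will tend to infinity with $d$ fixed. The set $\S$ is a product of $Lh\le d$ segments.

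Let $\beta_k$ be the unconstrained binary Shtarkov sum of length $k$. Let $\alpha_k$ be the probability that the first two symbols agree under the corresponding Shtarkov distribution. We have $\beta_2=5/2$ and $\alpha_2=4/5$. By Stirling's formula, $\beta_k\sim\sqrt{\pi k/2}$ and the frequency of a letter converges to the arcsine law. Therefore $\alpha_k\to3/4$.

The {\it label} of a symbol is the pair that contains it, and the further letter has its own label. Let $Y_p$ be the number of occurrences of the pair $p$. The maximum likelihood factors over the pairs, so $P_N^*$ has the following description. The labels have their known memoryless law, reweighted by $\prod_p\beta_{Y_p}$. Given the labels, the subwords of the pairs are independent and have the binary Shtarkov distributions of lengths $Y_p$.

Take $N=N_l=t^l$ and let $t\to\infty$. Under the memoryless law of the labels, $Y_p/\E Y_p\to1$ in probability in the groups before $l$. The counts in group $l$ converge to independent Poisson variables of mean $1$, and the later counts tend to $0$. Divide the weight by $\prod_p\beta_{\E Y_p}$, taken over the groups before $l$. The result is bounded in $L^2$, by H\"older's inequality and $\beta_k\asymp\sqrt{k+1}$, so we may pass to the limit after reweighting. Thus under $P^*_{N_l}$ the counts in the earlier groups tend to infinity in probability. The counts in group $l$ converge to independent variables with probabilities proportional to $\beta_k/k!$. Let $q>0$ be the probability of the value $2$ under this law. It is an absolute constant.

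Let $E_l$ be the following event about the first $N_l$ symbols: at least $qh/2$ pairs of group $l$ occur exactly twice, and for more than a fraction $0.78$ of these pairs the two symbols agree. Since $\alpha_2=0.8$, Hoeffding's inequality gives
\[
P^*_{N_l}(E_l)\ge1-2e^{-ch}-o(1).
\]
Now let $l'<l$, and condition on all $N_l$ labels. This fixes the pairs that $E_{l'}$ examines. Their agreements are independent, with probabilities $\alpha_{Y_p}$, and with probability $1-o(1)$ all of these are at most $0.76$. Hence
\[
P^*_{N_l}(E_{l'})\le e^{-ch}+o(1).
\]
For large $C_1$ and then large $t$, the disjoint events $E_l'=E_l\setminus\bigcup_{l'<l}E_{l'}$ satisfy $P^*_{N_l}(E_l')\ge1/2$. By (\ref{stop}), $e^{\Delta(\S)}\ge L/2\ge cd/\log d$.

\subsection{Proof of Theorem~\ref{t3}}

Write $P_i$ for the source with $\th_1=\frac12+\frac1i$, and put $N_i=36i^4$. Let $E_i$ be the event that the frequency of the letter $1$ in the first $N_i$ symbols is within $1/(4i^2)$ of $\frac12+\frac1i$. For $4\le j<i$ we have $\frac1j-\frac1i\ge\min(j,i-j)/(2j^2)$. Chebyshev's inequality therefore gives
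\[
P_i(E_i)\ge\frac89,\qquad P_i(E_j)\le\frac1{9\min(j,i-j)^2}.
\]
So $E_i'=E_i\setminus\bigcup_{j<i}E_j$ satisfies $P_i(E_i')\ge1-(1+\pi^2/3)/9>1/2$.

For $\th_1\in[\frac12,\frac34]$ the Cauchy--Schwarz inequality gives $\sum_k|dp_\th(k)/d\th_1|\le3\sqrt n$. The Shtarkov sum of the interval $[\frac12,\frac12+\frac1i]$ is thus at most $1+3\sqrt n/i$. Fewer than $i$ points of $\S$ lie outside this interval, so $D_{N_i}\le20i$. Hence $P^*_{N_i}(E_i')\ge1/(40i)$, and the sum in (\ref{stop}) diverges.

\section{Appendix}

\subsection{Proof of Lemma~\ref{l2}}

(a) Let $\pi_\lambda(k)=e^{-\lambda}\lambda^k/k!$. For a type $k$ of length $N$ we have $\pi_n(N)p_\th(k)=\prod_i\pi_{n\th_i}(k_i)$. The lengths $n\le N\le n+\sqrt n$ have total $\pi_n$-probability at least $c$. For each of them, the types with $\chi^2\le2m$ carry at least half of $D_N(K)\ge D_n(K)$, by Lemma~\ref{l1}. Hence
\[
D_n(K)\le C\sum_k\max\Big\{\prod_i\pi_{n\th_i}(k_i):\ \th\in K,\ |k_i-n\th_i|\le3\sqrt{mn\th_i}\text{ for all }i\Big\}.
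\]
The sum is over all nonnegative integer vectors, and an empty maximum is $0$.

For a high coordinate, $\lambda=n\th_i$ satisfies $F\le\lambda\le nq_i\le e^{1/m}\lambda$. If $|k_i-\lambda|\le3\sqrt{m\lambda}$ and $y\in[k_i,k_i+1]$, Stirling's formula gives
\[
\pi_\lambda(k_i)=\frac{e^{-(y-\lambda)^2/(2\lambda)+O(m^{3/2}/\sqrt\lambda)}}{\sqrt{2\pi\lambda}}
\le e^{C/m}\,\frac{e^{-(y-\lambda)^2/(2nq_i)}}{\sqrt{2\pi nq_i}}.
\]
After rescaling $y$ we obtain $D_n(K)\le CS(K)$, where
\[
S(K)=\int\max_{\xi\in K}\prod_i\kappa_i(y_i,\xi_i)\,dy.
\]
For high coordinates $\kappa_i(y,\xi)=e^{-\pi(y-\xi)^2}$, with Lebesgue measure in $y$. For low coordinates $\kappa_i(y,\xi)=\pi_\xi(y)$, with counting measure. The value of $S(K)$ is the same in every frame.

Both kernels are log-concave in $\xi$, and for every interval $H$
\[
\int\max_{\xi\in H}\kappa_i(y,\xi)\,dy\le1+|H|.
\]
This is an equality for the Gaussian kernel. For the Poisson kernel it follows from $\sum_y(\partial_\xi\pi_\xi(y))^+\le1$.

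Fix $y_1,\ldots,y_{m-1}$. Let $\Psi(s)$ be the maximum of $\prod_{i<m}\kappa_i$ over the section $K(s)=\{\xi\in K:\xi_m=s\}$. The function $\Psi$ is log-concave, so its superlevel sets are intervals. Therefore
\[
\int\max_s\Psi(s)\kappa_m(y,s)\,dy\le\int_0^{\max\Psi}\big(1+|\{\Psi\ge r\}|\big)dr=\max\Psi+\int\Psi(s)\,ds.
\]
Integrating over the other variables gives
\[
S(K)\le S(K_{\{1,\ldots,m-1\}})+\int S(K(s))\,ds,
\]
where $S$ on the right uses the first $m-1$ kernels. Induction on the number of coordinates yields $S(K)\le\sum_Iv_I(K)$.

\medskip\noindent
(b) For a type $k$ of length $N$, the set $Z(k)=\{\th\in Z:\chi^2(k,\th)\le2m\}$ is compact and convex. Every $\th$ gives probability at least $1/2$ to the types with $\chi^2\le2m$. Thus
\begin{equation}\label{low}
\frac{v_I(Z)}2\le\sum_k\int_{Z_I}\max\{p_\th(k):\ \th\in Z(k),\ \xi_I(\th)=y\}\,dy.
\end{equation}
Suppose that $i$ is high, or is low and belongs to $I$. On $Z(k)$ we have $N\th_i\ge m^4$, and so $k_i\ge(1-\frac1m)N\th_i$. Hence $k_i/\th_i^2\ge(1-\frac1m)N/q_i$. Let $\th^*$ maximize $p_\th(k)$ on $Z(k)$, and let $\xi^*$ be its coordinates. Strong concavity of $\log p_\th(k)$ gives, on $Z(k)$,
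\[
p_\th(k)\le p_{\th^*}(k)\exp\Big(-\big(1-\tfrac1m\big)\frac{\pi N}n\sum_{i\text{ high}}(\xi_i-\xi_i^*)^2-\frac N{8Fn}\sum_{i\in I\text{ low}}(\xi_i-\xi_i^*)^2\Big).
\]
The first sum does not depend on the frame, and we may drop its terms outside $I$. The integral in (\ref{low}) is therefore at most
\[
C(8\pi F)^{\ell/2}(n/N)^{|I|/2}\max_{\th\in Z}p_\th(k).
\]
We sum over $k$ and use $8\pi F\le m^{12}$.

\subsection{Proof of Lemma~\ref{l3}}

We first show that shrinking the piece costs little. Let $K_\delta=(1-\delta)K+\delta o$ for $0\le\delta\le\frac12$. We claim that
\begin{equation}\label{shrink}
D_n(K_\delta)\ge(1-m^{12}\delta)D_n(K).
\end{equation}
Let $\hat\th=\hat\th(k)$ be a maximizer over $K_\delta$, and let $\E$ refer to the Shtarkov distribution of $K_\delta$. The function $\delta\mapsto D_n(K_\delta)$ is Lipschitz. Moving each maximizer with the homothety shows that its derivative is almost everywhere at least
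\[
\frac{D_n(K_\delta)}{1-\delta}\sum_i\E\Big[\frac{k_io_i}{\hat\th_i}-no_i\Big].
\]
For low $i$ the expectation is at least $-no_i\ge-2F$. For high $i$ we use the identity $p_\th(k+e_i)=p_\th(k)(n+1)\th_i/(k_i+1)$. With Lemma~\ref{l1} it gives
\[
\E\,\frac{(n+1)\hat\th_i}{k_i+1}\le\frac{D_{n+1}(K_\delta)}{D_n(K_\delta)}\le\frac{n+m}{n+1}.
\]
By Jensen's inequality, $\E[(k_i+1)/\hat\th_i]\ge n-m$. Since $o_i/\hat\th_i\le2$, the $i$th expectation is at least $-mo_i-2$. The derivative is therefore at least $-2(m+2mF)D_n(K)$, which proves (\ref{shrink}).

Now put $L=T^{1/10}\ge m^{20}$ and $\delta=L^{-2}$. Let $x\in\A^n$ have type $k$, let $\th=\hat\th(k)\in K_\delta$, and suppose that $\chi^2(k,\th)\le L^2$. We use Laplace's method to show that
\begin{equation}\label{grow}
\sum_{z\in\A^{N-n}}f_K(xz)\ge(1-C/L)(N/n)^{a/2}P_\th(x).
\end{equation}
This is clear for $a=0$, so let $a\ge1$.

Let $U$ be the span of the $a$ longest axes of $\El$. Since $\th+\delta\El\subseteq K$, the vectors of $U$ vanish wherever $\th$ does, and we omit those letters. Put $\|v\|^2=n\sum_iv_i^2/\th_i$. The length of $v$ in the coordinates $\xi$ is at most $\sqrt{2F}\,\|v\|$, and $\sqrt{2F}L^3\le\delta T$. Hence $\th+v\in K$ for all $v\in U$ with $\|v\|\le L^3$. As probabilities are nonnegative, it follows that
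\begin{equation}\label{rel}
|w_i|\le\th_i\|w\|/L^3\qquad(w\in U).
\end{equation}

Let $\Omega=\{v\in U:\|v\|\le L\}$, with the volume defined by this norm. Call a word of length $n'\in[n,2n]$ and type $k'$ {\it regular} if $\|(k'-n'\th)/n\|\le3L$. For such a word and $w\in U$, (\ref{rel}) and the Cauchy--Schwarz inequality give
\[
\Big|\sum_i(k_i'-n'\th_i)\frac{w_i^2}{\th_i^2}\Big|\le\frac{3\|w\|^2}{L^2}.
\]
Also $|v_i|\le\th_i/L^2$ on $\Omega$. So for $v\in\Omega$ the second derivative of the log-likelihood of the word at $\th+v$, in the direction $w$, is
\begin{equation}\label{hess}
-\sum_i\frac{k_i'w_i^2}{(\th_i+v_i)^2}=-\big(1+O(L^{-2})\big)\frac{n'}n\|w\|^2.
\end{equation}

The word $x$ is regular, because $\|(k-n\th)/n\|^2=\chi^2(k,\th)\le L^2$. Expand its log-likelihood at $v=0$. By the symmetry of $\Omega$, the linear term can only increase the integral over $\Omega$. A standard Gaussian vector in $U$ lies in $\Omega$ with probability at least $1-a/L^2$. Thus
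\begin{equation}\label{lap1}
\int_\Omega P_{\th+v}(x)\,dv\ge(1-C/L)(2\pi)^{a/2}P_\th(x).
\end{equation}
If $xz$ is regular, we expand at the maximizer of its likelihood on $\Omega$. Then (\ref{hess}) gives
\begin{equation}\label{lap2}
\int_\Omega P_{\th+v}(xz)\,dv\le(1+C/L)(2\pi n/N)^{a/2}f_K(xz).
\end{equation}

Let $v\in\Omega$, and let $z$ be drawn from $P_{\th+v}$, with type $k''$. The mean of $\|(k''-(N-n)(\th+v))/n\|^2$ is at most $2m$. By Markov's inequality and the triangle inequality, $xz$ is regular with probability at least $1-2m/L^2$. Summing (\ref{lap2}) over the $z$ for which $xz$ is regular, and comparing with (\ref{lap1}), proves (\ref{grow}).

By (\ref{grow}), the term of $x$ in Lemma~\ref{l3} is at most
\[
f_K(x)-(1-C/L)f_{K_\delta}(x)\,{\bf 1}\{\chi^2(k,\hat\th(k))\le L^2\}.
\]
By Lemma~\ref{l1} and (\ref{shrink}), the sum of these expressions is at most
\[
\big[1-(1-C/L)(1-m/L^2)(1-1/L)\big]D_n(K)\le CD_n(K)/L.
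\]
This proves the lemma.

\end{document}
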